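**A Quadratically Convergent Primal Newton Method for Linear Problems over Semialgebraic Convex Cones**

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear function is minimized over an affine section of a closed convex semialgebraic cone in $\mathbb R^n$ with nonempty interior. The problem is assumed only to have a solution. It is shown that a solution, together with an auxiliary basis, is given by a simple root of a square polynomial system in at most $n(n+1)/2$ unknowns. The system is constructed from an ellipsoid approximating the set of $\mu$-solutions for one sufficiently small $\mu$. Newton's method for this system uses no dual variables and converges locally at a quadratic rate. If an interior ball and a bound on the norm of a solution are known, a restart rule makes the convergence global.

**Keywords:** cone programming, semialgebraic cone, degenerate solution, primal Newton method, quadratic convergence.

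## INTRODUCTION

Newton-type methods of cone programming are usually applied to the complementarity equations. Zhadan [1] eliminated the dual variables from these equations and obtained a primal method for products of an orthant and second-order cones. He proved its local superlinear convergence under primal nondegeneracy, dual nondegeneracy, and strict complementarity (see [2] for these notions). The theorem thus restricts both the cone and the solution.

For second-order and semidefinite cones, other methods need less. Nondegeneracy is avoided in [3], strict complementarity is avoided in [4, 5], and weaker regularity conditions are used in [6]. Superlinear interior point methods for semidefinite problems without strict complementarity are the subject of the recent paper [7]. For hyperbolicity cones, superlinear convergence was obtained in [8] under additional conditions on the solution. General semialgebraic cones cannot be handled by semidefinite reformulation, since some of them have no semidefinite representation [9].

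Quadratic convergence at a singular root can also be restored by deflation [10, 11]. However, the size bounds for deflated systems depend on the multiplicity, which may be exponential in the dimension. For degenerate semidefinite problems, small systems with an isolated, but possibly singular, real root were constructed in [12].

In this paper, both restrictions of [1] are relaxed. The cone is any closed convex semialgebraic cone with nonempty interior, and the problem need only be solvable. Uniqueness, Slater's condition, and the existence of a dual solution are not required. Suppose that the boundary of the cone is described by polynomials of degree at most $d$, $d\ge2$, each computable in $T\ge n$ operations. We obtain a system of degree at most $d$ in at most $n(n+1)/2$ unknowns whose Jacobian is nonsingular at the root, however degenerate the problem is. A Newton step costs $O(n^6+4^dn^2T)$ operations. To our knowledge, no such system was known for general semialgebraic cones, or even for hyperbolicity cones.

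The iteration differs from that of [1], and Assertion 1 shows that a change is necessary. It updates a point and a basis; the rate is Q-quadratic for the pair and R-quadratic for the point. For the cones of [1], a step costs $O(n^6)$ operations instead of $O(n^3)$, and in general our bound is exponential in $d$. As in [1], the size of the region of fast convergence is not estimated.

Several ideas have precedents. Schulz [13] rescaled smooth convex functions of finite type by different powers along different axes. Fractional exponents of the central path were studied in [14]. Adjoining derivatives as equations is the idea of deflation. Passing to the extreme weight component of a vector field is familiar from the theory of instability for group actions [15].

Section 1 states the problem. Section 2 derives the system and proves its regularity. Section 3 describes the method and establishes its convergence. Norms are Euclidean unless indicated, $\mathbb B$ is the unit ball, and $y^\beta=y_1^{\beta_1}\cdots y_n^{\beta_n}$. The relation $\varphi\asymp\psi$ means that $\varphi/\psi$ stays between two positive constants as $\mu\downarrow0$.

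## 1. CONE PROGRAMMING PROBLEM AND COMPLEMENTARITY EQUATIONS

Consider the problem

$$\min\langle c,x\rangle,\qquad \mathcal Ax=b,\qquad x\in K,\tag{1}$$

where $c$ and the $m\ge0$ rows of $\mathcal A$ are nonzero. The set $K\subset\mathbb R^n$ is closed, convex, and has nonempty interior. It is also semialgebraic, i.e., given by a finite Boolean combination of polynomial inequalities. The method does not need $K$ to be a cone.

Let $g_1,\dots,g_s$ be nonzero polynomials of degree at most $d$, $d\ge2$, such that every boundary point of $K$ is a zero of one of them. The nonzero polynomials in any description of $K$ have this property, because their signs are locally constant wherever none of them vanishes. Let $T\ge n$ bound the number of additions, subtractions, and multiplications needed to evaluate any one $g_j$.

**Example 1.** For a product of an orthant and second-order cones, take the orthant coordinates and one quadratic form for each second-order cone. Here $d=2$ and $T=O(n)$.

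**Example 2.** For a hyperbolicity cone, the hyperbolic polynomial suffices. For the cone of nonnegative forms of a given even degree, the discriminant suffices.

We first explain why the equations of [1] must be replaced. Let $K$ be as in Example 1, and write its Jordan product as $x\circ v=W(x)v$, with $W(x)$ symmetric. For $x,v\in K$, the equalities $\langle x,v\rangle=0$ and $x\circ v=0$ are equivalent [2]. The method of [1] is Newton's method for

$$x\circ v(x)=0,\qquad v(x)=c-\mathcal A^\top\big(\mathcal AW(x)\mathcal A^\top\big)^{-1}\big[\mathcal AW(x)c+\tau(b-\mathcal Ax)\big],\tag{2}$$

where $\tau>0$ and the rows of $\mathcal A$ are independent. If $x_*$ is a nondegenerate solution and $v_*$ is a complementary dual slack, then $v(x)$ is analytic near $x_*$ and $v(x_*)=v_*$ [1, Assertions 2 and 3].

**Assertion 1.** *In this situation, let $x_*+v_*\notin\operatorname{int}K$. Then the Newton map $x\mapsto x^+$ of (2) cannot both be defined in a punctured neighborhood of $x_*$ and satisfy $\|x^+-x_*\|=o(\|x-x_*\|)$.*

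**Proof.** By self-duality, some nonzero $p\in K$ is orthogonal to $x_*+v_*$, and so $p\circ x_*=p\circ v_*=0$. Hence

$$\varphi(x):=\langle p,x\circ v(x)\rangle=\langle p,(x-x_*)\circ(v(x)-v_*)\rangle .$$

If $\varphi\equiv0$, the Jacobian of (2) is singular throughout a neighborhood of $x_*$. Otherwise, the first nonzero Taylor form $\varphi_k$ of $\varphi$ at $x_*$ has degree $k\ge2$. Newton's equation implies $\langle\nabla\varphi(x),x^+-x\rangle=-\varphi(x)$. Take $x=x_*+tq$ with $\varphi_k(q)\ne0$. If $x^+-x=-tq+o(t)$, the terms of order $t^k$ give $k\varphi_k(q)=\varphi_k(q)$, which is impossible. ∎

We now return to the general set $K$. Assume that (1) has a solution, let $f_*$ be the optimal value, and fix $R$ greater than the norm of some solution. Put $K_R=K\cap R\mathbb B$, and let $X_*$ be the set of solutions in $K_R$. Define

$$g_0(x)=R^2-\|x\|^2,\qquad h_0(x)=\langle c,x\rangle-f_*,\qquad h_i(x)=(\mathcal Ax-b)_i,\quad 1\le i\le m.$$

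Denote the list $g_0,\dots,g_s,h_0,\dots,h_m$ by $\mathcal G$. The set of *$\mu$-solutions* is

$$X(\mu)=\{x\in K_R:\ h_0(x)\le\mu,\ \ |h_i(x)|\le\mu,\ 1\le i\le m\}.$$

These compact convex sets decrease to $X_*$ as $\mu\downarrow0$, and hence converge to it in the Hausdorff metric. By convexity,

$$x_*+t\,(X(\mu)-x_*)\subset X(t\mu)\subset X(\mu),\qquad x_*\in X_*,\quad 0<t\le1.\tag{3}$$

Since $X(\mu)=K_R$ for large $\mu$, it follows that, for small $\mu$, the set $X(\mu)$ contains a ball of radius proportional to $\mu$.

## 2. REGULAR OPTIMALITY EQUATIONS

We use the following standard facts.

(A) A function defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic function of $\mu>0$ either vanishes for all small $\mu$ or equals $(C+o(1))\mu^\nu$, with $C\ne0$ and $\nu$ rational [16, Chs. 2, 3].

(B) If the support functions of uniformly bounded compact convex sets converge pointwise, then the sets converge in the Hausdorff metric to a compact convex set [17, Sec. 1.8]. If two compact convex sets are at Hausdorff distance at most $\varepsilon$ and one contains a ball of radius $\rho>\varepsilon$, then the other contains the concentric ball of radius $\rho-\varepsilon$. The latter follows by comparing support functions.

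For $q\ne0$, consider the width

$$w_q(\mu)=\max_{x,x'\in X(\mu)}\langle q,x-x'\rangle .$$

By (A) and (3), $w_q(\mu)\asymp\mu^{\nu(q)}$ with $0\le\nu(q)\le1$. Since the width is a norm in $q$, the sets $V_t=\{0\}\cup\{q:\nu(q)\ge t\}$ are nested subspaces. Therefore, there is an orthogonal matrix $U=[u_1,\dots,u_n]$ such that the numbers $a_i=\nu(u_i)$ satisfy

$$0\le a_1\le\dots\le a_n\le1,\qquad V_t=\operatorname{span}\{u_i:a_i\ge t\}\quad\text{for all }t.\tag{4}$$

The vector $a=(a_1,\dots,a_n)$ is uniquely determined. The matrix $U$ is determined up to a block-diagonal orthogonal factor on the right, whose blocks correspond to equal $a_i$. Put $\mu^D=\operatorname{Diag}(\mu^{a_1},\dots,\mu^{a_n})$.

**Definition 1.** An affine map $\Theta(y)=x_*+Uy$ is *adapted* if $x_*\in X_*$ and $U$ is an orthogonal matrix satisfying (4).

We identify such a map with the matrix $\begin{bmatrix}1&0\\x_*&U\end{bmatrix}$ acting on $[1;y]$, and accordingly set $y_0=1$ and $a_0=0$. Other affine maps are treated in the same way. The adapted maps form a compact set.

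**Assertion 2.** *Let $\Theta$ be adapted. Then $\operatorname{aff}X_*=x_*+\operatorname{span}\{u_i:a_i=0\}$. As $\mu\downarrow0$, the sets*

$$Y(\mu)=\mu^{-D}\,\Theta^{-1}(X(\mu))$$

*converge to a compact convex set $Y$ with nonempty interior.*

**Proof.** We have $\nu(q)>0$ exactly when $\langle q,\cdot\rangle$ is constant on $X_*$. This gives the first statement.

By the definition of $a_i$, the sets $Y(\mu)$ are uniformly bounded for small $\mu$. Each value of their support functions is semialgebraic in $\mu$, and so has a limit. By (B), the limit set $Y$ exists, and it contains $0$. The second inclusion in (3) gives $t^DY(t\mu)\subset Y(\mu)$, whence $t^DY\subset Y$ for $0<t\le1$.

Suppose that $Y$ has empty interior. Being convex and containing $0$, it is orthogonal to some $\lambda\ne0$. Then $\sum_i\lambda_it^{a_i}y_i=0$ for all $y\in Y$ and $0<t\le1$. Distinct powers of $t$ are linearly independent, so we may assume that $\lambda$ is supported on indices with a common exponent $\bar a$. By (4), $\nu(U\lambda)=\bar a$. Thus the width of $Y(\mu)$ in the direction $\lambda$, which equals $\mu^{-\bar a}w_{U\lambda}(\mu)$, has a positive limit. This contradicts $\lambda\perp Y$. ∎

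Assign the *weight* $\langle a,\beta\rangle$ to the monomial $y^\beta$. For $g\in\mathcal G$, let $\alpha(g)$ be the least weight occurring in $g(\Theta(y))$, and let $\hat g\neq0$ be the sum of the terms of that weight. Then, coefficient by coefficient,

$$\mu^{-\alpha(g)}g\big(\Theta(\mu^Dy)\big)\to\hat g(y),\qquad\mu\downarrow0.\tag{5}$$

Assertion 2 and (5) give $\max_{X(\mu)}|g|\asymp\mu^{\alpha(g)}$. Hence $\alpha(g)$ does not depend on the adapted map.

Each $h_i(\Theta(y))$ is a nonzero linear form, so $\alpha(h_i)\le1$. If $\alpha(h_i)=1$, this form coincides with $\hat h_i$. This is the case for all $i\ge1$, because $|h_i|\le\mu$ on $X(\mu)$.

Introduce the index sets of the unknowns and of the equations:

$$\mathcal J=\{(i,j):\ 1\le i\le n,\ 0\le j\le n,\ a_j<a_i\},$$

$$\mathcal E=\{(g,\beta)\ne(h_0,0):\ g\in\mathcal G,\ |\beta|\le d,\ \langle a,\beta\rangle<\alpha(g)\}.$$

Every pair in $\mathcal J$ has $j<i$, so $|\mathcal J|\le n(n+1)/2$. Since $\nu(c)>0$, we have $(n,0)\in\mathcal J$. Put

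$$\gamma=\min_{(i,j)\in\mathcal J}(a_i-a_j)>0.$$

With $\xi\in\mathbb R^{\mathcal J}$ associate the affine vector field $\xi(y)$ whose $i$th component is $\sum_{j:(i,j)\in\mathcal J}\xi_{ij}y_j$. For an affine map $\Phi$, consider the system

$$F_\Phi(\xi):=\Big(\text{coefficient of }y^\beta\text{ in }g\big(\Phi(y+\xi(y))\big)\Big)_{(g,\beta)\in\mathcal E}=0.\tag{6}$$

Its equations have degree at most $d$ in $\xi$. They do not contain the unknown value $f_*$, because the pair $(h_0,0)$ is excluded. If we write $\Phi(y+\xi(y))=x+By$, then (6) says that certain mixed derivatives of the polynomials $g$ along the columns of $B$ vanish at $x$.

**Assertion 3.** *For every adapted map $\Theta$, the Jacobian $F_\Theta'(0)$ has linearly independent columns.*

**Proof.** Write $\partial_\xi=\sum\xi_{ij}y_j\,\partial/\partial y_i$. The component $(g,\beta)$ of $F'_\Theta(0)\xi$ is the coefficient of $y^\beta$ in $\partial_\xi\,g(\Theta(y))$. Suppose that all these components vanish for some $\xi\ne0$.

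Let $\delta>0$ be the largest difference $a_i-a_j$ with $\xi_{ij}\ne0$. Let $\zeta$ retain only the entries of $\xi$ with this difference. The operator $y_j\,\partial/\partial y_i$ lowers weights by $a_i-a_j$. Hence the part of $\partial_\xi\,g(\Theta(y))$ of weight $\alpha(g)-\delta$ is $\partial_\zeta\hat g$. By the definition of $\mathcal E$,

$$\partial_\zeta\hat g_j=0\quad(0\le j\le s),\qquad\partial_\zeta\hat h_i=0\quad(1\le i\le m),\qquad\partial_\zeta\hat h_0=\text{const}.\tag{7}$$

After changing the sign of $\xi$ if necessary, the last constant is nonpositive.

Choose $y(0)\in\operatorname{int}Y$ at which the field $\zeta$ and all the polynomials $\hat g$, $g\in\mathcal G$, are nonzero. Let $y(t)$ solve $\dot y=\zeta(y)$. The $i$th component of $\zeta$ involves only $y_j$ with $j<i$, so $y(t)$ is a polynomial in $t$. By (7), $\hat h_0$ does not increase along this curve, and the other $\hat g$ are constant on it.

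We claim that $y(t_1)\in Y$ for every $t_1>0$. Consider the arcs

$$x_\mu(t)=\Theta(\mu^Dy(t)),\qquad 0\le t\le t_1.$$

By (B), $x_\mu(0)\in X(\mu)$ for small $\mu$. We check the constraints of $X(\mu)$ along the whole arc.

First, by (5), $\mu^{-\alpha(g_j)}g_j(x_\mu(t))$ tends to $\hat g_j(y(0))\ne0$ uniformly in $t$. For small $\mu$, the arc therefore avoids the zeros of $g_0,\dots,g_s$. It does not meet the boundary of $K_R$, and so it stays in $K_R$.

Second, for $i\ge1$, the value $h_i(x_\mu(t))=\mu\hat h_i(y(t))$ is independent of $t$.

Third, if $\alpha(h_0)=1$, then $h_0(x_\mu(t))=\mu\hat h_0(y(t))\le h_0(x_\mu(0))\le\mu$. If $\alpha(h_0)<1$, then (5) and $h_0(x_\mu(0))\le\mu$ give $\hat h_0(y(0))\le0$. This value is nonzero, so $\hat h_0(y(t))\le\hat h_0(y(0))<0$. By (5), $h_0$ is then negative on the arc for small $\mu$.

Thus $y(t_1)\in Y(\mu)$ for all small $\mu$, and the claim follows. Since $Y$ is bounded, the polynomial $y(t)$ is bounded on $[0,\infty)$ and must be constant. This contradicts $\zeta(y(0))\ne0$. ∎

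System (6) is generally overdetermined, but it remains consistent when $\Phi$ is only approximately adapted.

**Assertion 4.** *There are $\varepsilon_1,C_1>0$ with the following property. If $\Theta$ is adapted and $\|\Phi-\Theta\|\le\varepsilon_1$, then (6) has a root $\xi_*$ such that*

$$\|\xi_*\|\le C_1\|\Phi-\Theta\|,\qquad\Phi(\xi_*(0))\in\operatorname{aff}X_*.$$

**Proof.** Partition the indices $0,\dots,n$ into blocks with equal $a_i$. The matrix $\Phi^{-1}\Theta$ differs from the identity by $O(\|\Phi-\Theta\|)$, uniformly in $\Theta$. Block Gaussian elimination gives

$$\Phi^{-1}\Theta=(I+\Xi)\Pi,\qquad\|\Xi\|=O(\|\Phi-\Theta\|),$$

where $\Xi$ is strictly block lower triangular and $\Pi$ is nonsingular and block upper triangular. The possibly nonzero entries of $\Xi$ are indexed by $\mathcal J$; take them as $\xi_*$. Row $0$ of $\Xi$ is zero, so row $0$ of $\Pi$ is $(1,0,\dots,0)$ and $\Pi$ represents an affine map. We obtain

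$$\Phi(y+\xi_*(y))=\Theta(\Pi^{-1}(y)).$$

The substitution $\Pi^{-1}$ replaces $y_i$ by a combination of those $y_j$, $0\le j\le n$, for which $a_j\ge a_i$. It therefore creates no monomials of weight below $\alpha(g)$ in $g(\Theta(y))$, and $F_\Phi(\xi_*)=0$. Moreover, the $i$th coordinate of $\Pi^{-1}(0)$ is zero whenever $a_i>0$. The last statement now follows from Assertion 2. ∎

**Example 3.** Minimize $x_n$, $n\ge2$, subject to $x_{i+1}\ge x_i^2$, $1\le i<n$. Here $a_i=2^{i-n}$, so a $\mu$-solution may lie at distance of order $\mu^{1/2^{n-1}}$ from the solution $0$. Let $\xi_i$ denote the $i$th component of the field. The linearization of (6) reads $\xi_{i+1}=2y_i\xi_i$ for $i<n$, together with $\xi_n=\text{const}$. It forces $\xi=0$.

**Example 4.** Convexity is essential in Assertion 3. Minimize $x_3$ over the nonconvex set $g=x_3-(x_2-x_1^2)^2-x_1^6\ge0$. Then $a=(1/6,1/3,1)$ and $\alpha(g)=2/3$. For $\xi(y)=(1,2y_1,0)$, we have $\partial_\xi h_0=0$, and $\partial_\xi g=-6y_1^5$ has weight $5/6$. Hence this $\xi$ lies in the kernel of the Jacobian.

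## 3. ITERATIVE PROCESS

The sets $\mathcal J$ and $\mathcal E$ were defined through exponents that are not known in advance. We now recover both sets, and a nearly adapted map, from one ellipsoid.

**Definition 2.** Let $\kappa\ge1$. A *$\kappa$-rounding* of a convex body $X$ consists of a point $z$, an orthogonal matrix $U_0$, and a matrix $\Sigma=\operatorname{Diag}(\sigma)$, $\sigma_1\ge\dots\ge\sigma_n>0$, such that

$$z+U_0\Sigma\mathbb B\subset X\subset z+\kappa U_0\Sigma\mathbb B.$$

Given a $\kappa$-rounding of $X(\mu)$, put $L=\log_2(1/\mu)$ and $\sigma_0=1$. Let $M(g)$ be the largest absolute value of a coefficient of $g(z+U_0\Sigma y)$, where the constant term is ignored for $g=h_0$. Define

$$\mathcal J_\mu=\{(i,j):\sigma_j>L\sigma_i\},\qquad\mathcal E_\mu=\{(g,\beta)\ne(h_0,0):\sigma^\beta>L\,M(g)\},\tag{8}$$

with the same ranges of indices as before.

For $\rho>0$, let $X_*^\rho$ be the set of points $x\in X_*$ such that $(x+\rho\mathbb B)\cap\operatorname{aff}X_*\subset X_*$. These sets exhaust the relative interior of $X_*$. If the solution is unique, they all equal $X_*$.

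**Assertion 5.** *Fix $\kappa$. There is $\rho>0$ such that, for all sufficiently small $\mu$ and uniformly over all $\kappa$-roundings of $X(\mu)$:*

*(a) $\mathcal J_\mu=\mathcal J$ and $\mathcal E_\mu=\mathcal E$;*

*(b) $U_0$ is within $O(\mu^\gamma)$ of an orthogonal matrix satisfying (4);*

*(c) $z$ is within $O(\mu^\gamma)$ of $X_*^\rho$.*

**Proof.** Fix an adapted map $\Theta(y)=x_*+Uy$, and put

$$\bar y=\mu^{-D}\Theta^{-1}(z),\qquad N=\mu^{-D}U^\top U_0\Sigma.$$

Then $\bar y+N\mathbb B\subset Y(\mu)\subset\bar y+\kappa N\mathbb B$. For small $\mu$, the sets $Y(\mu)$ are uniformly bounded and contain a fixed ball. Hence $\bar y$, $N$, and $N^{-1}$ are uniformly bounded. The $\sigma_i$ are the singular values of $\mu^DN$, so $\sigma_i\asymp\mu^{a_i}$.

By (5),

$$g(z+U_0\Sigma y)=\mu^{\alpha(g)}\big[\hat g(\bar y+Ny)+o(1)\big].$$

The substitution $y\mapsto\bar y+Ny$ and its inverse act boundedly on polynomials of degree at most $d$. Thus $M(g)\asymp\mu^{\alpha(g)}$. For $h_0$, the same argument applies to the linear part $\hat h_0(Ny)$. Consequently,

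$$\sigma_j/\sigma_i\asymp\mu^{a_j-a_i},\qquad\sigma^\beta/M(g)\asymp\mu^{\langle a,\beta\rangle-\alpha(g)}.$$

For small $\mu$, each of these finitely many ratios exceeds $L$ exactly when its exponent is negative. This proves (a).

The orthogonal matrix $Q=U^\top U_0$ satisfies $Q=\mu^DN\Sigma^{-1}$ and $Q^\top=\Sigma N^{-1}\mu^{-D}$. Hence both $Q_{ij}$ and $Q_{ji}$ are $O(\mu^\gamma)$ when $a_i>a_j$. Let $Q'$ be the orthogonal polar factor of the block-diagonal part of $Q$. Then $\|Q-Q'\|=O(\mu^\gamma)$, and $UQ'$ is the matrix required in (b).

Let $\bar z$ be the projection of $z$ onto $\operatorname{aff}X_*$. Since $\bar y$ is bounded, $\|z-\bar z\|=O(\mu^\gamma)$. The set $Y(\mu)$ contains a ball of a fixed radius $2\rho$ about $\bar y$, and the coordinates with $a_i=0$ are not rescaled. Therefore, the projection of $X(\mu)$ onto $\operatorname{aff}X_*$ contains the relative ball of radius $2\rho$ about $\bar z$. This projection tends to $X_*$. By (B), $\bar z\in X_*^\rho$ for small $\mu$, which proves (c). ∎

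The method consists of three steps.

1. Take a $\kappa$-rounding of $X(\mu)$ and a starting point $x^{(0)}$, for example $z$. Form system (6) with the index sets (8) and $\Phi(y)=x^{(0)}+U_0y$.

2. Select $|\mathcal J_\mu|$ rows of $F_\Phi'(0)$, each time taking a row farthest from the span of those already selected. Let $G$ consist of the corresponding components of $F_\Phi$.

3. Starting from $\xi^{(0)}=0$, iterate

$$\xi^{(k+1)}=\xi^{(k)}-G'(\xi^{(k)})^{-1}G(\xi^{(k)}),\qquad x^{(k)}=\Phi\big(\xi^{(k)}(0)\big).\tag{9}$$

Steps 1 and 2 are performed once. They involve at most $(s+m+2)\binom{n+d}{d}$ candidate equations.

**Theorem 1.** *Let $K$ be a closed convex semialgebraic set with nonempty interior, and let (1) have a solution of norm less than $R$. For any $\kappa\ge1$ and $\rho>0$, there are $\mu_0,\varepsilon_0,C>0$ with the following property. Take $0<\mu\le\mu_0$, any $\kappa$-rounding of $X(\mu)$, and any $x^{(0)}$ at distance $\varepsilon\le\varepsilon_0$ from $X_*^\rho$. Then process (9) is well defined, $\xi^{(k)}$ converges to a simple root $\xi_*$ of $G$, and $x^{(k)}$ converges to a solution $x_*$ of (1). Moreover,*

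$$\|\xi^{(k+1)}-\xi_*\|\le C\|\xi^{(k)}-\xi_*\|^2,$$

$$\|x^{(k)}-x_*\|\le\|\xi^{(k)}-\xi_*\|\le\big(C(\varepsilon+\mu^\gamma)\big)^{2^k}\le2^{-2^k}.\tag{10}$$

*In particular, with $\rho$ from Assertion 5, this holds for $x^{(0)}=z$ and all sufficiently small $\mu$. The system $G=0$ has at most $n(n+1)/2$ unknowns and degree at most $d$. One iteration costs $O(n^6+4^dn^2T)$ arithmetic operations, with an absolute implied constant.*

**Proof.** By Assertion 5, the index sets are $\mathcal J$ and $\mathcal E$, and $\Phi$ is within $O(\varepsilon+\mu^\gamma)$ of an adapted map. The adapted maps form a compact set. By Assertion 3 and continuity, the least singular value of $F'_\Phi(0)$ is therefore at least some fixed $\eta>0$, provided that $\varepsilon_0$ and $\mu_0$ are small.

At each selection in Step 2, there is a unit vector orthogonal to the rows already chosen. Its image under $F'_\Phi(0)$ has norm at least $\eta$. Hence the next row is at distance at least $\eta|\mathcal E|^{-1/2}$ from their span, and

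$$|\det G'(0)|\ge\big(\eta|\mathcal E|^{-1/2}\big)^{|\mathcal J|}.$$

The first and second derivatives of $G$ are bounded for $\|\xi\|\le1$, uniformly in $\Phi$ and in the selection. Thus $G'(\xi)^{-1}$ exists and is uniformly bounded on a fixed ball $\|\xi\|\le r$, $r\le1$.

Assertion 4 provides a root $\xi_*$ with $\|\xi_*\|=O(\varepsilon+\mu^\gamma)$. Decreasing $\varepsilon_0$ and $\mu_0$, assume that $\|\xi_*\|\le r/2$. By Taylor's formula, there is a uniform constant $C_2\ge1$ such that

$$\|\xi-G'(\xi)^{-1}G(\xi)-\xi_*\|\le C_2\|\xi-\xi_*\|^2,\qquad\|\xi\|\le r.$$

We may also assume that $C_2\|\xi_*\|\le1/2$. Induction then gives

$$C_2\|\xi^{(k)}-\xi_*\|\le(C_2\|\xi_*\|)^{2^k},\qquad\|\xi^{(k)}\|\le2\|\xi_*\|\le r.$$

Put $x_*=\Phi(\xi_*(0))$. Since $\Phi$ is an isometry, the stated estimates follow for a suitable $C$ and sufficiently small $\varepsilon_0,\mu_0$.

By Assertion 4, $x_*\in\operatorname{aff}X_*$. Its distance from $X_*^\rho$ is at most $\varepsilon+\|\xi_*\|$, which is less than $\rho$ for small $\varepsilon_0,\mu_0$. Hence $x_*\in X_*$. The statement about $z$ follows from Assertion 5(c).

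It remains to count operations. Forming $x+By=\Phi(y+\xi(y))$ costs $O(n^3)$. The coefficient of $y^\beta$ in $g(x+By)$ is found by evaluating $g$ modulo $y_1^{\beta_1+1},\dots,y_n^{\beta_n+1}$. The quotient algebra has dimension $\prod_i(\beta_i+1)\le2^d$, so this costs $O(4^dT)$. The gradient of a function computed by an arithmetic circuit costs at most a constant multiple of the circuit size [18]. Thus each of the $O(n^2)$ equations, with its gradient, costs $O(n^3+4^dT)$. Solving the linear system costs $O(n^6)$. ∎

Under the hypotheses of [1], the solution is unique. Theorem 1 allows any $x^{(0)}$ near a unique solution, whether or not those hypotheses hold.

Finally, we show how to compute a rounding without knowing $f_*$, and how to avoid knowing $\mu_0$. Assume that $R$ and a ball contained in $K_R$ are given. Membership in $K$ is tested from its description.

We use the ellipsoid method [19, Ch. 4]. Given a membership test for a convex body, together with an inscribed and a circumscribed ball, it minimizes a Lipschitz convex function over the body to a prescribed accuracy. It also finds an ellipsoid giving a $\kappa_n$-rounding, where $\kappa_n$ depends only on $n$. The number of operations and tests is polynomial in $n$ and in the logarithms of the radii, the Lipschitz constant, and the accuracy.

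For $0<\mu\le1/2$, put $\omega=\mu^L$. Minimize $\langle c,x\rangle+\|\mathcal Ax-b\|_\infty/\omega$ over $K_R$ to accuracy $\mu/4$, obtaining a point $x'\in K_R$ with value $f'$. Report failure if $\|\mathcal Ax'-b\|_\infty>\mu/4$. Otherwise, put

$$X'(\mu)=\{x\in K_R:\ \langle c,x\rangle\le f'+\mu/2,\ \ \|\mathcal Ax-b\|_\infty\le\mu/2\}.$$

Contracting the given ball toward $x'$ yields a known ball in $X'(\mu)$ of radius proportional to $\mu$. So a $\kappa_n$-rounding of $X'(\mu)$ can be computed. The work in this procedure grows polynomially with $L$.

**Assertion 6.** *For all sufficiently small $\mu$, the procedure succeeds, $X(\mu/4)\subset X'(\mu)\subset X(\mu)$, and its output is a $7\kappa_n$-rounding of $X(\mu)$.*

**Proof.** Let $\psi(\omega)$ be the exact minimum of the penalized function. Then $\psi(\omega)\le f_*$, and $\psi(\omega)\to f_*$ as $\omega\downarrow0$ by compactness. By (A), $f_*-\psi(\omega)=O(\omega^\theta)$ for some $\theta>0$. For $\omega=\mu^L$, this is $o(\mu)$.

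Hence, for small $\mu$, we have $|f'-f_*|\le\mu/4$ and $\|\mathcal Ax'-b\|_\infty=O(\omega)\le\mu/4$. This proves success and both inclusions. For $x_*\in X_*\subset X'(\mu)$, formula (3) gives

$$X(\mu)\subset4X'(\mu)-3x_*\subset z+7\kappa_nU_0\Sigma\mathbb B.\qquad∎$$

Consider the following restart rule. At stage $j=1,2,\dots$, apply this procedure with $\mu=2^{-j}$. If a run of (9) is in progress, advance it by one step, from $k$ to $k+1$. Keep the run if the procedure succeeded, the step is defined, and

$$\|\xi^{(k+1)}-\xi^{(k)}\|\le2\cdot2^{-2^k},\qquad\Delta\le\mu+2^{-2^{k+1}}.\tag{11}$$

Here $\Delta$ is the distance from $x^{(k+1)}$ to $X'(\mu)$, computed by the ellipsoid method with error at most $\mu$. If no run is kept, start a new one from the current rounding with $x^{(0)}=z$, provided that Steps 1 and 2 can be carried out.

**Theorem 2.** *Let $K$ and problem (1) be as in Theorem 1, and let $R$ and a ball in $K_R$ be given. Then only finitely many restarts occur. The last run converges to a solution $x_*$ of (1), and $\|x^{(k)}-x_*\|\le4\cdot2^{-2^k}$ for all $k$.*

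**Proof.** By Assertion 6 and Theorem 1, a run can be started at every sufficiently late stage, and such a run satisfies (10). At all subsequent stages the procedure succeeds and $X_*\subset X'(\mu)$, so this run always passes (11). Therefore, some run is kept forever.

For that run, the first inequality in (11) shows that $x^{(k)}$ has a limit $x_*$ and that

$$\|x^{(k)}-x_*\|\le2\sum_{i\ge k}2^{-2^i}\le4\cdot2^{-2^k}.$$

For small $\mu$, we have $X'(\mu)\subset X(\mu)$, and $X(\mu)$ tends to $X_*$. The second inequality in (11) therefore gives $x_*\in X_*$. ∎
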